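# Minimax rates for the drift of a multidimensional ergodic diffusion under a weak Hölder condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pointwise estimation, with absolute error loss, of the drift of a $d$-dimensional diffusion with unit diffusion matrix. The drift is periodic, bounded and $s$-Hölder with $0\le s\le1$. Its averages over balls centred at the point of interest satisfy a weak Hölder condition of any order $\beta>s$. Put $\rho=\beta/(2\beta+d)$ and $\omega=((d-2)\rho-s)/(1+s)$. Unless $\omega$ is a positive integer, the minimax risk has the exact order
$$\big((\ln T)^n/T\big)^{\rho},\qquad n=\max(0,\lfloor\omega\rfloor).$$
The same statement holds for linear functionals of the drift, with $\rho=1/2$ and without the weak Hölder condition. When $\omega$ is a positive integer, the lower bound holds with $n=\omega-1$ and the upper bound with $n=\omega$.

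*Key words:* Drift; Ergodic diffusion; Linear functional; Minimax; Weak Hölder class

## 1 Introduction

Suppose that we observe a path of the solution of
$$dX_t=S(X_t)\,dt+dB_t,\qquad 0\le t\le T,\tag{1}$$
where $B$ is a standard Brownian motion in $\mathbb R^d$. The drift $S$ is unknown, and its value at a point $x_0$ is to be estimated.

For $d=1$, Galtchouk and Pergamenshchikov (2006, 2015) treated this problem under a weak Hölder condition, which constrains only the averages of $S$ around $x_0$. Brua (2008) considered neighborhoods of fixed size. For Lipschitz drifts and a weak Hölder order $\beta\in\,]1;2[$, his sequential kernel estimator has the rate $T^{-\beta/(2\beta+1)}$.

The restriction $\beta<2$ has a precise origin. A kernel estimator averages $S$ against the unknown ergodic density, whereas the weak Hölder condition concerns Lebesgue averages. In Brua's proof the discrepancy is bounded by the square of the bandwidth. This leaves open whether smoothness on average can replace ordinary smoothness in general.

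The question comes down to estimating $\int\varphi S\,dx$ when $S$ is rough. In several dimensions, pointwise estimation has been studied under ordinary smoothness conditions by Dalalyan and Reiß (2007) and Strauch (2016). Nickl and Ray (2020) obtain the rate $T^{-1/2}$ for linear functionals of a smooth periodic drift when $d\le3$. Giordano and Ray (2025) treat gradient drifts in any dimension, under smoothness that increases with $d$. Azaïs, Delyon and Portier (2018) estimate Lebesgue integrals along a Markov chain by dividing by an estimated density. For independent data, an unknown rough design can cost a power of the sample size in such problems (Robins and Ritov (1997), Robins et al. (2008, 2009)).

We determine the order of the minimax risk for periodic $s$-Hölder drifts, $0\le s\le1$, in every dimension and for every $\beta>s$, apart from the boundary values described in the abstract. For Lipschitz drifts, the classical rate holds for all $\beta>1$ if and only if $d\le8$. Beyond this, logarithms appear although the smoothness is known, and their power increases by steps.

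The steps can be understood as follows. Most cubes of side much smaller than $T^{-1/(d-2)}$ are never visited, so the fine structure of the ergodic density cannot be learned from repeated visits. However, the recent past of the path gives one noisy observation at each of about $\ln T$ scales around the current position. Removing the effect of the density up to order $n$ multiplies the variance by $(\ln T)^n$. We show that this is both possible and unavoidable.

Several ingredients are borrowed. The lower bound uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999), and the forward–backward decomposition of Lyons and Zheng (1988). The upper bound uses bias corrections from independent samples (Robins et al. (2008)), twicing (Newey, Hsieh and Robins (2004)), and a signed analogue of the atom of Nummelin (1978).

Section 2 defines the classes and the risks. Section 3 contains the estimator and the results, which are proved in section 4.

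## 2 Statement of the problem

For $s\in[0;1]$ and $L>0$, let $\Sigma_{s,L}$ be the set of $\mathbb Z^d$-periodic Borel maps $S:\mathbb R^d\to\mathbb R^d$ such that
$$|S(x)|\le L,\qquad |S(x)-S(y)|\le2L|x-y|^s .$$
For $s=0$ only boundedness is required. The initial point $X_0$ is uniform on $[0;1]^d$. Norms and integrals of periodic functions refer to the torus $\mathbb T^d$.

For $\beta>s$ and $\delta>0$, the weak Hölder class is
$$\mathcal H=\Big\{S\in\Sigma_{s,L}:\ \Big|\frac1{|B(x_0,h)|}\int_{B(x_0,h)}S(x)\,dx-S(x_0)\Big|\le\delta h^\beta,\ \ 0<h\le\tfrac12\Big\}.$$

**Remark 2.1** *The process is ergodic on $\mathbb T^d$. Its ergodic density $q=q_S$ satisfies $q_*\le q\le q^*$, with positive constants depending only on $d$ and $L$ (see section 4).*

For $\varphi\in L^2(\mathbb T^d)$ put $\theta_\varphi(S)=\int\varphi S\,dx$. The minimax risks are
$$\mathcal R_T=\inf_{\tilde S}\sup_{S\in\mathcal H}\mathbb E_S|\tilde S-S(x_0)|,\qquad 
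\mathcal R_T(\varphi)=\inf_{\tilde\theta}\sup_{S\in\Sigma_{s,L}}\mathbb E_S|\tilde\theta-\theta_\varphi(S)|,$$
the infima being over all estimators. We write
$$\ell=\ln T,\qquad \rho_\beta=\frac{\beta}{2\beta+d},\qquad \omega(\rho)=\frac{(d-2)\rho-s}{1+s}.$$
Throughout, $T$ is large, and $C,c>0$ denote constants independent of $T$ and $S$.

## 3 Main results

We begin with the lower bounds.

**Theorem 3.1** *Let $n\ge0$ be an integer.*

*(i) If $n=0$ or $n<\omega(\rho_\beta)$, then $\mathcal R_T\ge c\,(\ell^n/T)^{\rho_\beta}$.*

*(ii) If $n=0$ or $n<\omega(1/2)$, then $\mathcal R_T(\varphi)\ge c\,(\ell^n/T)^{1/2}$ for each fixed $\varphi\ne0$.*

To construct the estimator, cut the path into a bounded number of blocks of length $T_1+1\asymp T$, each preceded by a gap of length $\sqrt T$. Up to an error $O(e^{-c\sqrt T})$ in total variation, the blocks are independent and stationary on the torus. For a weight $W_t$ defined along one block, set
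$$M(f)=\frac1{T_1}\int_1^{T_1+1}W_tf(X_t)\,dt,\qquad I(f)=\frac1{T_1}\int_1^{T_1+1}W_tf(X_t)\,dX_t .$$
The next lemma provides a weight that turns the occupation measure into approximately Lebesgue measure.

**Lemma 3.2** *Let $d\ge3$, $n\ge0$, $\eta\in\,]0;1[$ and $\varepsilon=T^{-(1-\eta)/(d-2)}$. Given a sufficiently large fixed number of independent stationary blocks, one can compute a weight $W_t$ from the past of the last block and from the other blocks, with the following properties. For every $S\in\Sigma_{s,L}$ there is a function $\nu$ such that, for all $f\in L^2(\mathbb T^d)$,*
$$\mathbb E_SM(f)=\int f\nu,\qquad \mathbb E_SI(f)=\int fS\nu,\qquad\|\nu-1\|_\infty\le \ell^C\big(\varepsilon^{(n+1)(1+s)}+T^{-1}\big),$$
$$\operatorname{Var}M(f)+\operatorname{Var}I(f)\le C\frac{\ell^n}T\|f\|_2^2,\qquad \mathbb E_SM(f)^2\le C\big(\|f\|_1^2+\varepsilon^d\|f\|_2^2\big).$$

Let $k_\varepsilon$ be the periodized density of $\mathcal N(0,2\varepsilon^2I_d)$, and let $M'$ be a copy of $M$ built on further blocks. Put
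$$\hat\varphi(y)=\varphi(y)+k_\varepsilon*\varphi(y)-M'\big(\varphi\,k_\varepsilon(\cdot-y)\big).$$
The estimator $\theta^*_\varphi$ is the projection of $I(\hat\varphi)$ on the ball of radius $L\|\varphi\|_1$ centred at $0$. If $d\le2$, we append independent Brownian coordinates to reach dimension $3$, and average the estimator over them.

**Theorem 3.3** *Let $\rho\in\,]0;1/2]$, and let $n\ge0$ be an integer with $n>\omega(\rho)-1$. If $\eta$ is small enough, then*
$$\sup_{S\in\Sigma_{s,L}}\mathbb E_S|\theta^*_\varphi-\theta_\varphi(S)|\le C\Big(\sqrt{\ell^n/T}\,\|\varphi\|_2+T^{-\rho}\|\varphi\|_1\Big)$$
*for all $\varphi\in L^2(\mathbb T^d)$, with $C$ independent of $\varphi$.*

To estimate $S(x_0)$, take $\rho=\rho_\beta$, $h=(\ell^n/T)^{1/(2\beta+d)}$ and $\varphi=\mathbb I_{B(x_0,h)}/|B(x_0,h)|$. On $\mathcal H$ one has $|\theta_\varphi(S)-S(x_0)|\le\delta h^\beta$, so the risk is at most $Ch^\beta$. Together with theorem 3.1 this gives the rates.

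**Theorem 3.4** *Put $n(\rho)=\max(0,\lfloor\omega(\rho)\rfloor)$.*

*(i) If $\omega(\rho_\beta)$ is not a positive integer, then*
$$\mathcal R_T\asymp\big((\ln T)^{n(\rho_\beta)}/T\big)^{\beta/(2\beta+d)}.$$

*(ii) If $\omega(1/2)$ is not a positive integer and $\varphi\neq0$, then*
$$\mathcal R_T(\varphi)\asymp\big((\ln T)^{n(1/2)}/T\big)^{1/2}.$$

For example, take $s=1$ and $d\ge9$. The classical pointwise rate holds for $\beta<3d/(d-8)$ and fails for $\beta>3d/(d-8)$. For merely bounded drifts and odd $d\ge3$, every nonzero functional $\theta_\varphi$ has the minimax rate $(\ln T)^{(d-3)/4}/\sqrt T$.

When $\omega$ is a positive integer, theorem 3.1 applies with $n=\omega-1$ and theorem 3.3 with $n=\omega$. We do not close this gap.

## 4 Proofs

Let $p_\tau$ be the density of $\mathcal N(0,\tau I_d)$ and $p^S_\tau$ the transition density of (1) in $\mathbb R^d$. Put
$$\Lambda_t(S)=\exp\Big(\int_0^tS(X)\cdot dX-\tfrac12\int_0^t|S(X_r)|^2dr\Big).$$
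By Girsanov's theorem, $p^S_\tau(y,z)/p_\tau(y-z)$ is the mean of $\Lambda_\tau$ under the Brownian bridge from $y$ to $z$.

**Lemma 4.1** *Let $S\in\Sigma_{s,L}$, $\tau\le1$ and $p<\infty$. Under this bridge,*
$$\|\Lambda_\tau-1\|_p\le C(\sqrt\tau+|y-z|)e^{L|y-z|}.$$
*If $\varepsilon$ is small, $\tau\le C\varepsilon^2$ and $\mathsf e(y)=\exp(S(0)\cdot y)$, then*
$$\Big|\frac{p^S_\tau(y,z)\,\mathsf e(y)}{p_\tau(y-z)\,\mathsf e(z)}-1\Big|\le C\varepsilon^{1+s}e^{(|y|+|z|)/\varepsilon}.$$

*Proof.* The bridge is a Brownian motion plus a process of total variation at most $|y-z|+\sqrt\tau\zeta$. Here $\zeta=\int_0^1|b_r|(1-r)^{-1}dr$ for a standard bridge $b$, so $\zeta$ has Gaussian tails.

Use $|e^a-1|\le|a|e^{|a|}$ together with the Hölder and Burkholder inequalities. For the first bound take $a=\ln\Lambda_\tau$. For the second take $a=\int(S(X)-S(0))\cdot dX-\frac12\int|S(X)|^2$, and note that $|S(X)-S(0)|\le2L|X|^s$ and $\tau\le C\varepsilon^{1+s}$. $\square$

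In particular $p^S_\tau(y,z)\le Cp_{2\tau}(y-z)$ for $\tau\le1$. By Jensen's inequality, $p_1^S(y,z)\ge c$ when $|y-z|\le\sqrt d$. Doeblin's theorem then gives remark 2.1 and, for the transition density $\bar p^S$ on the torus,
$$|\bar p_t^S(y,z)-q(z)|\le Ct^{-d/2}e^{-ct}.\tag2$$
This justifies treating the blocks as independent. Also, the density of $X_t$ on the torus is at most $q^*/q_*$ for all $t$.

We shall use Kac's moment bound: if $f\ge0$ and $\sup_y\mathbb E_y\int_0^Tf(X_t)dt\le a$, then the $j$-th moment of this integral is at most $j!\,a^j$.

### 4.1 Proof of theorem 3.1

Let $e_d$ be the last basis vector. For $n=0$, two hypotheses suffice. In (i), compare $0$ with $ch^\beta f((x-x_0)/h)e_d$, where $h=T^{-1/(2\beta+d)}$ and $f$ is a smooth bump equal to $1$ near $0$. In (ii), compare $0$ with $cT^{-1/2}fe_d$, where $f$ is smooth and $\int f\varphi\ne0$. In both cases the Kullback divergence is at most $Cc^2$.

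Now let $1\le n<\omega(\rho)$, with $\rho=\rho_\beta$ or $\rho=1/2$. Then $d\ge5$ and
$$s+n(1+s)<(d-2)\rho.\tag3$$

**Step 1: two priors on a cell.** Put
$$\varepsilon=1/\lceil T^{1/(d-2)}\rceil,\quad R=T^\eta,\quad N=\ln R,\quad \tau=(\varepsilon R^{-k})^2,\quad\varepsilon_2=\varepsilon R^{-2k},\quad\varepsilon_1=\varepsilon_2/R .$$
The constant $k=k(d,n)$ is chosen in step 2, and $\eta>0$ is then taken small enough.

Divide the torus into cubic cells of side $\varepsilon$, and write $x=(x',x^d)$. In a cell $\mathsf c$, let $\chi$ be a rescaled copy of a fixed nonzero smooth bump, supported in the middle half of $\mathsf c$, with $0\le\chi\le1$.

On $\mathbb R^{d-1}$, let $g$ be a fixed smooth probability density rescaled to have support in $|y|\le\varepsilon_1$. Let $V(y)=NV_0(N^{-1}\ln(|y|/\varepsilon_1))$, where $V_0$ is smooth, equals $1$ on $]-\infty;0]$ and vanishes on $[1;\infty[$. Thus $V=N$ for $|y|\le\varepsilon_1$ and $V=0$ for $|y|\ge\varepsilon_2$. Moreover $|\nabla V|\le C/|y|$ and $|\nabla^2V|\le C/|y|^2$.

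For $z$ in the cross-section of $\mathsf c$, define
$$S_{z,a,b}(x)=a\,\chi(x)\nabla V(x'-z)+b\,\chi(x)e^{-2Na\chi(x)}g(x'-z)\,e_d .$$
The two terms are orthogonal. Let $a_0=c\varepsilon_1^{1+s}$ and $b_0=c\varepsilon_1^{s+d-1}$. For small $c$, any sum of such drifts over distinct cells, with $|a|\le a_0$ and $|b|\le b_0$, lies in $\Sigma_{s,L/2}$.

Fix a large integer $m$. For $j\in\{1,n\}$, let $\sigma_j$ be a finitely supported signed measure on $[-1;1]$ with $\int t^i\,d\sigma_j=j!\,\mathbb I_{\{i=j\}}$ for $0\le i\le m$. Take $\sigma_1$ odd. For a number $u$ with $|u|\le T^{-\rho}$, define a signed measure $\Delta$ on the parameters $(z,a,b)$ by
$$\Delta(F)=\frac u{a_0^nb_0}\iiint F(S_{z,a_0t,b_0t'})\,dz\,\sigma_n(dt)\,\sigma_1(dt').$$
Its total mass is zero. Its total variation satisfies
$$|\Delta|\le C|u|(\varepsilon/\varepsilon_1)^{d-1}\varepsilon_1^{-s-n(1+s)},$$
which tends to $0$ by (3) when $\eta$ is small.

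Let $\pi^\pm$ be the positive and negative parts of $\Delta$, each completed to a probability by an atom at the zero drift. Then $\pi^+-\pi^-=\Delta$. Since $\int\nabla V=0$ and $\sigma_1$ is odd,
$$\pi^\pm(S(x))=\pm\tfrac12u(-2N)^n\big(\chi(x)^{n+1}+o(1)\big)e_d\tag4$$
uniformly in $x$. The cell averages of (4) are $\pm ve_d$, where $|v|\asymp|u|N^n$.

The key estimate is the following. Under any drift bounded by $L$,
$$\mathbb E\int_0^T\mathbb I_{\mathsf c}(X_t)\Big(|\Delta(S(X_t)\Lambda_t(S))|^2+|\Delta(\Lambda_t(S))|^2\Big)dt\le Cu^2N^nT\varepsilon^d.\tag5$$
We prove it in the next two steps.

**Step 2: reduction to a short time window.** The mean occupation time of $\mathsf c$ is at most $C(\varepsilon^2+T\varepsilon^d)\le C\varepsilon^2$ from any starting point. Take complex $a,b$ with $|a|\le c'a_0/\varepsilon$ and $|b|\le c'b_0/\varepsilon$. Then $|S_{z,a,b}|\le Cc'/\varepsilon$, and Kac's bound gives $\|\Lambda_t(S_{z,a,b})\|_2\le C$ if $c'$ is small.

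By Cauchy's estimates, for $m$ large we may therefore replace $\Delta$ in (5) by $u\int dz\,\partial_a^n\partial_b|_{a=b=0}$. The $L^2$ error is at most $|u|/T$, which is harmless.

For given $z$, put
$$A=\int_0^t\chi\nabla V(X'-z)\cdot dX',\qquad\Gamma=\int_0^t\chi^2|\nabla V(X'-z)|^2dr,$$
$$G(a)=\int_0^t\chi e^{-2Na\chi}g(X'-z)\,dX^d,$$
where $\chi=\chi(X_r)$. The two quantities in (5) become, respectively,
$$u\chi(X_t)\int\Psi(z)\,dz\qquad\text{and}\qquad u\int\partial_a^n\big[e^{aA-a^2\Gamma/2}G(a)\big]_{a=0}dz,$$
where
$$\Psi(z)=\partial_a^n\Big[e^{aA-a^2\Gamma/2}\Big(e^{-2Na\chi(X_t)}g(X_t'-z)e_d+a\nabla V(X_t'-z)G(a)\Big)\Big]_{a=0}.$$

Consider the tube $\Theta_z=\{x\in\mathsf c:|x'-z|\le2\varepsilon_2\}$. We have
$$\sup_y\mathbb P_y(X_r\in\Theta_z)\le C(\varepsilon_2^2/r)^{(d-1)/2}+C\varepsilon_2^{d-1}\varepsilon.\tag6$$
Hence its occupation time is $O(\varepsilon_2^2)$ in every $L^p$. By Burkholder's inequality, $A$, $\Gamma^{1/2}$ and $\varepsilon_2^{d-2}G^{(j)}(0)$, $j\le n$, are $O(R^d)$ in every $L^p$. Thus $\Psi(z)=O(\varepsilon_2^{1-d}R^{k_0})$ in every $L^p$, for some $k_0=k_0(d,n)$. Choose $k=2k_0+2$.

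Since $p$ is arbitrary, Hölder's inequality gives a useful rule. If $Z=O(1)$ in every $L^p$ and $\mathbb P(E)\le P$ with $P\ge T^{-C}$, then $\mathbb E\,\mathbb I_EZ^2\le CRP$.

The second quantity above is $O(|u|\varepsilon R^{C})$ in every $L^p$, with $C$ independent of $\eta$. For small $\eta$, the rule shows that it satisfies (5). In the first quantity, the times $t\le\tau$ are negligible by the same bounds. So let $t>\tau$ and $\chi(X_t)\neq0$. Then $\Psi(z)$ vanishes unless $X_t\in\Theta_z$. We modify $\Psi$ twice.

First, we start all integrals at $t-\tau$. This changes nothing unless the path has visited $\{\chi\ne0,\ |x'-z|\le\varepsilon_2\}$ before $t-\tau$. Outside an event of probability smaller than any power of $1/T$, such a visit keeps the path in $\Theta_z$ for a time $\varepsilon_2^2/R$. By (6) and Markov's inequality, the probability of such a visit together with $X_t\in\Theta_z$ is at most
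$$CR\varepsilon_2^{-2}\cdot\varepsilon_2^{d-1}\varepsilon\int_{\tau/2}^T\sup_y\mathbb P_y(X_r\in\Theta_z)\,dr\le CR^{1-k}\varepsilon_2^{d-1}\varepsilon .$$

Second, we replace each $\chi$ inside $\Psi$ by $\bar\chi=\chi(X_{t-\tau})$. Since $\chi$ varies by $O(R^{-k})$ over the window, Burkholder's inequality bounds the change by $O(\varepsilon_2^{1-d}R^{k_0-k})$ in every $L^p$.

Call the result $\bar\Psi$. The Cauchy–Schwarz inequality in $z$ and the rule give
$$\mathbb E\Big|\chi(X_t)\int(\Psi-\bar\Psi)\,dz\Big|^2\le C\varepsilon_2^{d-1}\cdot\varepsilon^{d-1}\cdot\varepsilon_2^{d-1}\varepsilon\cdot\varepsilon_2^{2-2d}R^{2k_0+2-k}=C\varepsilon^d .$$

**Step 3: the main term.** Let $\bar A(z)$ and $\bar\Gamma(z)$ be $A$ and $\Gamma$ computed on $[t-\tau;t]$ with $\chi=1$. Put
$$H_j(z)=\partial_a^j\exp\big(a(\bar A(z)-2N)-a^2\bar\Gamma(z)/2\big)\big|_{a=0},$$
so that $|H_j|\le C(|\bar A-2N|+\bar\Gamma^{1/2})^j$. Then $\int\bar\Psi\,dz=\bar\chi^n\Phi$, where
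$$\Phi=\int_{\mathbb R^{d-1}}\Big(H_n(z)g(X'_t-z)e_d+nH_{n-1}(z)\nabla V(X_t'-z)\int_{t-\tau}^tg(X'_r-z)\,dX^d_r\Big)dz .$$
This variable depends only on the increments in the window. The bounds of step 2 give $\|\Phi\|_4\le CR^{k_0+1}$ under the Wiener measure. Given $X_{t-\tau}$, the Girsanov density on the window is $1+O(\sqrt\tau)$ in $L^2$. Finally $\mathbb P(\bar\chi\ne0)\le C\varepsilon^d$. It therefore suffices to prove that $\mathbb E|\Phi|^2\le CN^n$ when $X$ is a Brownian motion.

The event $E=\{|X'_t-X'_{t-\tau}|>2\varepsilon_2\}$ fails with probability $O(R^{-4k})$, so its complement contributes $O(1)$.

Fix $r\in[t-\tau;t]$ and $|y|\le\varepsilon_1$, and put $z=X'_r-y$. By Itô's formula, $\bar A$ has the pathwise expression
$$\bar A(z)=V(X'_t-z)-V(X'_{t-\tau}-z)-\tfrac12\int_{t-\tau}^t\operatorname{div}\nabla V(X'_{r'}-z)\,dr'.$$
The processes $Y^\pm_\cdot=X'_{r\pm\cdot}-z$ are Brownian motions started at $y$, and $V(y)=N$. Applying Itô's formula to both gives
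$$\bar A(z)-2N=\int_0^{t-r}\nabla V(Y^+)\cdot dY^++\int_0^{r-t+\tau}\nabla V(Y^-)\cdot dY^--2V(X'_{t-\tau}-z).$$
The last term vanishes on $E$ when $|X_t'-z|\le\varepsilon_2$. The brackets of the two martingales add up to $\bar\Gamma(z)$. They are $O(N)$ in every $L^p$, by Kac's bound and the Green function estimate in $\mathbb R^{d-1}$,
$$\sup_y\int_{\varepsilon_1\le|y_1|\le\varepsilon_2}|y_1|^{-2}|y_1-y|^{3-d}\,dy_1\le CN.$$
Consequently $H_j(X_r'-y)=O(N^{j/2})$ in every $L^p$ on this event. This bounds the first part of $\Phi$.

Given $X'$, the second part is a Wiener integral with respect to the independent coordinate $X^d$. By the isometry and Hölder's inequality, its second moment on $E$ is at most
$$CN^{n-1}\sup_{|y|\le\varepsilon_1}\int_0^\infty\|\nabla V(y+B'_r)\|_3^2\,dr,$$
where $B'$ is a Brownian motion in $\mathbb R^{d-1}$. Since $d-1>3$, the integrand is at most
$$C\min\big(\varepsilon_1^{-2},\ r^{-1},\ \varepsilon_2^{-2}(\varepsilon_2^2/r)^{(d-1)/3}\big).$$
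The integral is therefore $O(N)$, and (5) is proved.

**Step 4: conclusion.** Draw the drift independently from $\pi^\pm$ in each cell of a union of cells $\mathcal D$. Let $\mathbb Q^\pm$ be the resulting laws of the path. Their densities with respect to the Wiener measure are the products over cells of $\pi^\pm(\Lambda_T)$. So under $\mathbb Q^\pm$ the process has the adapted drift
$$b_t^\pm=\pi^\pm(S(X_t)\Lambda_t)/\pi^\pm(\Lambda_t),$$
computed in the current cell. We have $|b_t^\pm|\le L$, and $\pi^\pm(\Lambda_t)\ge1/2$ because of the atom. Moreover
$$b^+_t-b^-_t=\frac{\Delta(S(X_t)\Lambda_t)-b_t^-\Delta(\Lambda_t)}{\pi^+(\Lambda_t)} .$$
By (5) and $|v|\asymp|u|N^n$,
$$\mathrm{KL}(\mathbb Q^+,\mathbb Q^-)=\tfrac12\mathbb E_{\mathbb Q^+}\int_0^T|b_t^+-b_t^-|^2dt\le Cv^2\ell^{-n}T|\mathcal D|.\tag7$$

For (ii), choose a cube over which the integral of $\varphi$ is some $c_\varphi\neq0$. Let $\mathcal D$ consist of the cells inside it, and take $v=c(\ell^n/T)^{1/2}$. By (4), $\theta_\varphi$ has prior means $\pm v(c_\varphi+o(1))e_d$. Its prior variance is at most $L^2\varepsilon^d\|\varphi\|_2^2=o(1/T)$. For small $c$, (7) makes the total variation distance at most $1/2$. The method of two fuzzy hypotheses (Tsybakov (2009), section 2.7) then bounds the risk from below by a positive multiple of $v$.

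For (i), put $h=(\ell^n/T)^{1/(2\beta+d)}$, $h_0=h\ell^{-n}$ and $v=ch^\beta$. Note that $\varepsilon/h$ is at most a negative power of $T$. Let $\mathcal D_0$ be the union of the cells meeting $B(x_0,h_0)$, and $\mathcal D$ the union of the other cells meeting $B(x_0,h)$. On $\mathcal D_0$ put the deterministic drift
$$\pm v\min\big(1,\operatorname{dist}(x,\mathcal D_0^c)/\varepsilon\big)e_d.$$
Its Hölder constant tends to $0$ by (3). It adds at most $Cv^2Th_0^d$ to (7), so the divergence is at most $Cc^2$. We have $S(x_0)=\pm ve_d$, and it remains to check the weak Hölder condition.

For radii $r\le h_0/2$, the drift is constant on the ball. For $h_0/2\le r\le h$, the prior mean of the ball average is $\pm v(1+O(\varepsilon/h_0))e_d$. For $r\ge h$ it is $O(v)$. So for small $c$ this mean is always within $\delta r^\beta/2$ of $S(x_0)$.

Apply Hoeffding's inequality on a polynomially fine grid of radii. With probability tending to one, for all $r\ge h_0/2$ the average differs from its mean by at most
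$$C\ell(\varepsilon/r)^{d/2}\le C\ell\varepsilon(Tr^d)^{-1/2}=o(r^\beta).$$
Both priors thus give $\mathcal H$ a probability tending to one, and (i) follows in the same way as (ii). $\square$

### 4.2 Proof of lemma 3.2

Put $\lambda=\varepsilon^{1+s}$ and $J=\lceil\ell\rceil+1$, and fix an integer $m$ with $\varepsilon^m\le1/T$. A quantity is called *negligible* if it is $O(\ell^C/T)$. In steps 1 to 5 we fix the current position $x=X_t$ and take it as the origin. All bounds are uniform in $x$.

**Step 1: moves.** Let $h_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite polynomials. Cauchy's estimate for their generating function gives a constant $C_0\ge2$ such that
$$|h_\alpha(y)|+|\nabla h_\alpha(y)|\le C_0^{|\alpha|}e^{|y|^2/1000}.\tag8$$
Let $K=4C_0^2$. To each *level* $i=0,\dots,mJ$ attach the scale $r_i=\varepsilon K^{-i}$, the density $\gamma_i=p_{r_i^2}$ and the functions $h^i_\alpha=h_\alpha(\cdot/r_i)$.

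A *move* from level $i$ to level $i'$ consists of a duration $\tau$ and a known function $\mu(y,z)$. It defines two operators $U^S,U^0:L^2(\gamma_{i'})\to L^2(\gamma_i)$, whose kernels with respect to $dz$ are
$$\mu(y,z)\,p^S_\tau(y,z)\,\mathsf e(y)/\mathsf e(z)\qquad\text{and}\qquad\mu(y,z)\,p_\tau(y-z).$$
We use three kinds of moves.

- A *descent* from $i$ to $i+1$ has $\tau=r_i^2-r_{i+1}^2$ and $\mu=\gamma_{i+1}(z)/\gamma_i(y)$.
- An *ascent* from $i+1$ to $i$ has the same $\tau$ and $\mu=1$.
- A *link* $[\alpha,\alpha']$ from $i$ to $i'$, where $|i-i'|\le m$, has $\tau=1000\max(r_i,r_{i'})^2$ and $\mu=h^i_\alpha(y)h^{i'}_{\alpha'}(z)\gamma_{i'}(z)/p_\tau(y-z)$.

For a descent or an ascent, $U^0$ is Mehler's operator $h_\alpha\mapsto K^{-|\alpha|}h_\alpha$. For a link, $U^0f=(f,h_{\alpha'})h_\alpha$. For an ascent, conservation of probability gives the exact identity
$$U^S\mathsf e=\mathsf e.\tag9$$

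A *word* is a succession of moves with matching levels. Its operators are the products taken from left to right. Its *cost* is the product of $C_0^{|\alpha|+|\alpha'|}$ over its links. We also use formal linear combinations of words, whose cost is $\sum|\text{coefficient}|\times\text{cost}$. A combination is *short* if the number of moves in its words is bounded independently of $T$.

Mehler's kernel belongs to $L^4(\gamma\otimes\gamma)$ because $K>3$. Bounding Hilbert–Schmidt norms by lemma 4.1 and (8), we obtain for short $U$
$$\|U^0\|\le \operatorname{cost}(U),\qquad\|U^S-U^0\|\le C\lambda\operatorname{cost}(U).\tag{10}$$

**Step 2: weights.** The *weight* of a word with successive nodes $y_0,\dots,y_k$ is
$$w=\prod_{l=1}^k\mu_l(y_{l-1},y_l)\frac{\gamma(y_{l-1})}{\gamma(y_l)},$$
each $\gamma$ being taken at the level of its node. Descents contribute the factor $1$.

For a word from level $0$ to level $mJ$, we evaluate $w$ on the path by taking $y_l=X_{t_l}-X_t$. Here $t_k=t-r_{mJ}^2$, and the differences $t_l-t_{l-1}$ are the durations. This is extended linearly to combinations. The *density* of a combination is the function whose integral against $f$ equals $\mathbb E_S\,wf(X_t)$.

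Let $D_j$ consist of the $m$ descents from level $mj$ to $m(j+1)$, and $P_j$ of the $m$ ascents back. A *chain* is a combination
$$\mathcal C=D_0U_1D_1\cdots U_{J-1}D_{J-1},$$
where the $U_j$ are short and all but at most $n$ of them are the empty word $\mathrm{Id}$.

By the Markov property, its density at $x$ is $(q/\mathsf e,\mathcal C^S[\mathsf e\psi])$. The inner product is that of $L^2(\gamma_0)$, and $\psi=p^S_{r_{mJ}^2}(\cdot,0)/\gamma_{mJ}$. Lemma 4.1 gives $\|\mathsf e(\psi-1)\|\le Cr_{mJ}\le C/T$. Using (9), the density therefore equals
$$\big(q/\mathsf e,\ \mathcal C^SP^S_{J-1}\cdots P^S_0\,\mathsf e\big)\tag{11}$$
up to a negligible multiple of the cost.

**Step 3: factorization.** Let $O$ be the link $[0,0]$ from level $mj$ to itself, and put
$$\Omega_j=\mathrm{Id}-(\mathrm{Id}-O^m)^m.$$
Both $O^0$ and $\Omega_j^0$ equal the projection on constants. By (10), the Riesz projection $Q_j$ of $O^S$ for the circle $|z-1|=1/2$ has rank one and lies within $C\lambda$ of both $O^0$ and $O^S$. The polynomial $1-(1-z^m)^m$ is $O(z^m)$ at $0$ and $1+O((z-1)^m)$ at $1$. Since $Q_j$ commutes with $O^S$, it follows that
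$$\|\Omega_j^S-Q_j\|\le C\lambda^m .$$

For any $U$ put $\langle U\rangle_0=(1,U^01)$. For short $U$ from level $mj$ to itself, put $\langle U\rangle=\operatorname{tr}(Q_jU^S)$ and $\xi(U)=\langle U\rangle-\langle U\rangle_0$. Then
$$Q_jU^SQ_j=\langle U\rangle Q_j,\qquad|\xi(U)|\le C\lambda\operatorname{cost}(U).\tag{12}$$

Write $D_j=G_1\cdots G_m$ as a product of single moves. Using links to and from level $mj$, set
$$\Pi_k=\sum_{|\alpha|\le\ell}K^{-|\alpha|}[\alpha,0]\,\Omega_j\,[0,\alpha],\qquad E_k=G_k-\Pi_k .$$
By Mehler's formula and (10), both operators of $E_k$ have norm at most $C\varepsilon$. Moreover
$$D_j=\sum_{k=1}^mE_1\cdots E_{k-1}\Pi_kG_{k+1}\cdots G_m+E_1\cdots E_m,$$
and the last term is negligible. So, up to negligible operators,
$$D_j=\sum_aF_{j,a}\Omega_jN_{j,a},\qquad P_j=\sum_bF'_{j,b}\Omega_jN'_{j,b}.\tag{13}$$
Here $a=(k,\alpha)$ and
$$F_{j,a}=K^{-|\alpha|/2}E_1\cdots E_{k-1}[\alpha,0],\qquad N_{j,a}=K^{-|\alpha|/2}[0,\alpha]G_{k+1}\cdots G_m .$$
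The combinations $F'$ and $N'$ are defined in the same way from ascents. By the choice of $K$, the costs in each of these four families have a bounded sum.

For a set $\mathbf j\subset\{1,\dots,J-1\}$ with at most $n$ elements, let $A^{\mathbf j}$ be the density of the chain with $U_j=\Omega_j$ for $j\in\mathbf j$ and $U_j=\mathrm{Id}$ otherwise. Substitute (13) in (11). Then apply (12) repeatedly, starting from the finest level, and use the cyclicity of the trace. We obtain the matrix product
$$A^{\mathbf j}=\mathsf V\,\langle Z_1\rangle\cdots\langle Z_{J-1}\rangle\langle Z_J\rangle+\text{negligible},\tag{14}$$
whose indices are pairs $ab$ and whose factors are
$$\mathsf V(ab)=\big(q/\mathsf e,(F_{0,a}\Omega_0N'_{0,b})^S\mathsf e\big),\qquad Z_J(ab)=N_{J-1,a}F'_{J-1,b},$$
$$Z_j(ab,a'b')=N'_{j,b'}F'_{j-1,b}\,\Omega_{j-1}N_{j-1,a}U_jF_{j,a'}\qquad(1\le j<J).$$
The entries of $Z_j$ are short and go from level $m\min(j,J-1)$ to itself. Their costs have a bounded sum.

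We now check that errors do not accumulate in this product. For $i\le j<J$, the entries of $\langle Z_i\rangle_0\cdots\langle Z_j\rangle_0$ are
$$\langle N_{i-1,a}\,G\,F_{j,a'}\rangle_0\;\langle N'_{j,b'}\,G'\,F'_{i-1,b}\rangle_0.$$
By (13), $G^0$ and $G'^0$ are products of contractions, up to negligible terms. For $j=J$ the entries are $\langle N_{i-1,a}GF'_{i-1,b}\rangle_0$, with $G$ of the same kind. In all cases the absolute values of the entries have a bounded sum, uniformly in $i$ and $j$. Hence, when each factor is perturbed by $O(\lambda)$, the terms containing $k$ perturbations add up to at most $C(CJ\lambda)^k$. This also justifies exchanging $\Omega_j^S$ and $Q_j$ in (14).

In the full product $\langle Z_1\rangle_0\cdots\langle Z_J\rangle_0$, the operator $G^0$ contains $2m(J-1)$ Mehler factors. It is thus negligibly close to the projection on constants. So the unperturbed term of (14) is, up to a negligible error,
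$$A_0=\sum_{a,b}\mathsf V(ab)\langle N_{0,a}\rangle_0\langle F'_{0,b}\rangle_0,$$
which does not depend on $\mathbf j$. The chain with $\mathbf j=\emptyset$ has weight $1$ and density $q(x)$. Hence $A_0=q(x)+o(1)$.

**Step 4: inversion.** By an *expansion of order $k$* we mean a sum, over $k\le k'\le n$ and over tuples $(j_1,\dots,j_{k'})$, of terms
$$\kappa\,\mathsf m\;\xi(\tilde U_1)\cdots\xi(\tilde U_{k'}),\tag{15}$$
subject to three conditions:

- $\tilde U_i$ is short and goes from level $mj_i$ to itself;
- $\mathsf m$ is a product of boundedly many factors $\mathsf V(ab)$ and $1/A_0$;
- $\kappa$ is a known number, and $\sum|\kappa|\prod_i\operatorname{cost}(\tilde U_i)\le C$ for each tuple.

We work modulo errors of size $\ell^C(\lambda^{n+1}+1/T)$. Expanding (14) with $\langle Z\rangle=\langle Z\rangle_0+\xi(Z)$ shows that $A^{\mathbf j}/A_0-1$ is an expansion of order $1$, uniformly in $\mathbf j$. In particular, the constant weight $1/A_0$ has density $1$ plus an expansion of order $1$.

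Suppose that a weight has density $1$ plus an expansion of order $k$. For each term (15) of this expansion, form the chain in which
$$\Omega_{j_i}\big(\tilde U_i-\langle\tilde U_i\rangle_0\,\mathrm{Id}\big)\Omega_{j_i}\tag{16}$$
is inserted just before $D_{j_i}$, for each $i$. Insertions with the same index are placed one after another. By (12), this chain has density $A^{\mathbf j}\prod_i\xi(\tilde U_i)$, where $\mathbf j=\{j_1,\dots,j_{k'}\}$.

Add its weight with the coefficient $-\kappa\mathsf m/A_0$. The term (15) is thereby multiplied by $1-A^{\mathbf j}/A_0$. After products of more than $n$ factors $\xi$ are discarded, the new density is $1$ plus an expansion of order $k+1$.

After $n$ rounds we have a weight $w=\sum_{|\mathbf j|\le n}w_{\mathbf j}$ whose density is
$$1+O\big(\ell^C(\lambda^{n+1}+1/T)\big).\tag{17}$$
Here $w_{\mathbf j}$ collects the chains whose set of insertion indices is $\mathbf j$. Their total cost $c_{\mathbf j}$, coefficients included, is bounded. The weight depends on $S$ only through the factors $\mathsf V(ab)$ and $1/A_0$.

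**Step 5: the second moment.** We show that, whatever values are given to the coefficients,
$$\mathbb E_S[w^2\mid X_t=x]\le C\sum_{\mathbf j}c_{\mathbf j}^2.\tag{18}$$
We first let the reversed path $Y_u=X_{t-u}-X_t$ be a Brownian motion.

Consider a word which ends with a link, has boundedly many links and ascents, and has no ascent directly followed by a descent. Every word of a chain with insertions has this form once its final descents are removed. Suppose that its last node is $z$, at scale $r$, and that the other nodes are read on a Brownian motion run backwards from $z$. Then
$$\|w\|_8\le C\operatorname{cost}\cdot e^{|z|^2/(500r^2)}.\tag{19}$$

To see this, remove the Hermite factors from $w$. What remains is the density, with respect to the Brownian law, of a law $\mathbb Q$ for the nodes. Under $\mathbb Q$, every node except the last has the law $\gamma$ of its level, and the stretches between links are independent.

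In this density, the denominator of each ascent cancels with the numerator of the next move. So the density is at most $Ce^{\Xi}$, where $\Xi$ is the sum of $|y|^2/(1000r_i^2)$ over the ends $y$ of the links, each at its own scale $r_i$. By (8), the Hermite factors are at most $\operatorname{cost}\cdot e^{\Xi}$. Hence $\mathbb Ew^8\le C\operatorname{cost}^8\,\mathbb E_{\mathbb Q}e^{15\Xi}$. Each stretch contains at most two ends of links, and (19) follows. In particular $\|w_{\mathbf j}\|_8\le Cc_{\mathbf j}$.

Next, let $\mathbf i$ and $\mathbf j$ be nonempty sets at Hausdorff distance $H$. We claim that
$$|\mathbb E\,w_{\mathbf i}w_{\mathbf j}|\le Cc_{\mathbf i}c_{\mathbf j}e^{-cH}.\tag{20}$$
We may suppose that $H$ is large and that some element of $\mathbf i$ is at distance $H$ from $\mathbf j$. Since $|\mathbf i|\le n$, there is $j\in\mathbf i$ at distance at least $H/2$ from $\mathbf j$ such that $\mathbf i\cup\mathbf j$ does not meet $]j-H/(2n);j[$.

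The weight of each word is a product of factors, one for each insertion index $i$. That factor reads $Y_u$ at times $r_{mi}^2\le u\le Cr_{mi}^2$. Call it *coarse* if $i<j$. All other factors are determined by time $u_1=Cr_{mj}^2$.

In both $w_{\mathbf i}$ and $w_{\mathbf j}$, modify the coarse factors as follows. Read them on the path $Y_{u_1+\cdot}-Y_{u_1}$, at the times they would use if there were no insertion of index $\ge j$. Relative to its own scale, each node moves by $O(\vartheta)$ in every $L^p$, where $\vartheta=K^{-mH/(2n)}$.

By (19), both versions of the coarse product of a word are bounded in $L^8$ by $C$ times its cost. By (8), its gradient in the rescaled nodes $\mathbf y$ is at most $C\operatorname{cost}\cdot e^{C|\mathbf y|^2}$. Split according to whether $|\mathbf y|^2\le c'\ln(1/\vartheta)$ for both versions, with $c'$ small. This shows that the two versions differ by at most $C\operatorname{cost}\cdot\vartheta^{c}$ in $L^4$. By Hölder's inequality, the modification changes $\mathbb Ew_{\mathbf i}w_{\mathbf j}$ by at most the right side of (20).

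After the modification, the coarse factors are independent of $(Y_u)_{u\le u_1}$. They also do not depend on which word is used at index $j$. The factors with index greater than $j$ are determined by the time the factor of index $j$ starts, at some node $z$.

Let $U$ be the insertion at index $j$. Summed over the words of $U$, the conditional mean of that factor is $\int\gamma(y)U^0(y,z)\,dy/\gamma(z)$. This is zero, because $U^0=0$ by (16). The modified expectation therefore vanishes, which proves (20).

At most $C(1+H)^n$ sets lie within distance $H$ of a given set. Hence $\mathbb Ew^2\le C\sum c_{\mathbf j}^2$ for Brownian motion. By lemma 4.1 and remark 2.1,
$$\mathbb E_S[w^2\mid X_t=x]\le C\big(\mathbb Ew^2+\varepsilon\|w\|_4^2\big).$$
Since $\|w\|_4^2\le CJ^n\sum c_{\mathbf j}^2$, this gives (18).

**Step 6: the unknown coefficients.** We first record a variance bound. Let $\zeta_t$ be a stationary functional of the path on $[t-\tau;t]$, with $\tau=C\varepsilon^2$ and $\mathbb E_S[\zeta_t^2\mid X_t]\le\sigma(X_t)^2$. Then its time average satisfies
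$$\operatorname{Var}\Big(\frac1{T_1}\int\zeta_t\,dt\Big)\le\frac CT\min\big(\|\sigma\|_2^2,\ \varepsilon^2\|\sigma\|_2^2+\varepsilon^{2-d}\|\sigma\|_1^2\big).\tag{21}$$
Indeed, by (2) and the Markov property, the covariance at lag $u$ is at most $Ce^{-cu}\|\sigma\|_2^2$. For $u\ge2\tau$ it is also at most $Cu^{-d/2}\|\sigma\|_1^2$.

Now restore the dependence on $x$. By (9), the final ascents in $\mathsf V_x(ab)$ can be removed. Then $\mathsf V_x(ab)$ is the stationary mean of a known functional: the weight of the remaining combination, with nodes measured from $x$ and last node $X_t-x$, multiplied by $\gamma(X_t-x)$ and periodized in $x$. By (19) and lemma 4.1, we may take $\sigma=Ck_\varepsilon(\cdot-x)$ for this functional. Its time average $\hat{\mathsf V}_x(ab)$ over an auxiliary block is unbiased, and (21) gives
$$\operatorname{Var}\hat{\mathsf V}_x(ab)\le CT^{-\eta},\qquad\operatorname{Var}\int f(x)\hat{\mathsf V}_x(ab)\,dx\le C\|f\|_2^2/T.\tag{22}$$
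The same bounds hold for the corresponding estimator of $A_0$.

Let $m'=\lceil2/\eta\rceil$. Take independent estimators $\hat A_l,\tilde A_l$ of $A_0$, for $l\le m'$. Let $R_l$ be the inverse of $\tilde A_l$ after truncation to $[q_*/2;2q^*]$. Estimate $1/A_0$ by
$$\sum_{i\le m'}R_i\prod_{l<i}(1-R_l\hat A_l).$$
This is bounded in $L^2$. Given the $R_l$, its mean is $A_0^{-1}\big(1-\prod_l(1-A_0R_l)\big)$, which is within $C/T$ of $1/A_0$ in $L^2$.

In each coefficient of $w$, replace the factors by these estimators, using separate blocks for separate factors. A bounded number of blocks suffices. Taking $x=X_t$ defines $W_t$.

Let $\hat\nu$ be the density of $W_t$ given the auxiliary blocks, and let $\nu=\mathbb E_S\hat\nu$. Given the $R_l$, the mean of $\hat\nu(x)$ differs negligibly in $L^2$ from the density (17). This proves the bound on $\nu-1$. We also have $\sup_x\mathbb E_S\hat\nu(x)^2\le C$.

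The function $\hat\nu$ is affine in the estimators $\hat{\mathsf V}(ab)$ from each block not used for the $R_l$. The $L^2$ norms of their coefficients, maximized over $x$, have a bounded sum. This is clear for the leading term, and the other terms contribute $O(\ell^C(\lambda+1/T))$. The Efron–Stein inequality, applied given the $R_l$, and (22) yield
$$\operatorname{Var}\int f\hat\nu\le C\|f\|_2^2/T.$$

The estimated costs $\hat c_{\mathbf j}(x)$ are bounded in $L^2$, and there are $O(\ell^n)$ sets $\mathbf j$. Given the auxiliary blocks, (18) allows us to apply (21) to $W_tf(X_t)$ with $\sigma^2=Cf^2\sum_{\mathbf j}\hat c_{\mathbf j}^2$. Since $\varepsilon^{2-d}/T=T^{-\eta}$, both bounds for $M(f)$ follow.

Finally, $I(f)-M(fS)$ is a stochastic integral with respect to $B$. It has mean zero and variance at most $C\ell^n\|f\|_2^2/T$. $\square$

### 4.3 Proof of theorem 3.3

It suffices to treat $d\ge3$, because $\omega(\rho)<1$ when $d=3$. Since the error of $\theta_\varphi^*$ is at most $2L\|\varphi\|_1$, we may assume that the blocks are independent and stationary. The projection does not increase the error, so we study $I(\hat\varphi)$.

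The last bound of lemma 3.2, integrated in $y$, gives $\mathbb E_S\|\hat\varphi\|_2^2\le C\|\varphi\|_2^2$. Conditioning on $M'$, we obtain
$$\operatorname{Var}I(\hat\varphi)\le C\frac{\ell^n}T\,\mathbb E_S\|\hat\varphi\|_2^2+\operatorname{Var}M'\big(\varphi\cdot(k_\varepsilon*(S\nu))\big)\le C\frac{\ell^n}T\|\varphi\|_2^2 .$$

The bias is
$$\mathbb E_SI(\hat\varphi)-\theta_\varphi(S)=\int\varphi\,(\nu-1)\big(S-k_\varepsilon*(S\nu)\big)\,dx .$$
We have $|S-k_\varepsilon*(S\nu)|\le C(\varepsilon^s+\|\nu-1\|_\infty)\le C\varepsilon^s$. So the bias is at most
$$\ell^C\big(\varepsilon^{s+(n+1)(1+s)}+T^{-1}\big)\|\varphi\|_1 .$$
The assumption $n+1>\omega(\rho)$ means that $s+(n+1)(1+s)>(d-2)\rho$. For $\eta$ small enough, the bias is therefore at most $CT^{-\rho}\|\varphi\|_1$. $\square$
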